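\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\cL}{\mathcal{L}}

\title{On the Global Optimization and Initialization of \\ Diagonal State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal state space models (SSMs) such as S4D train their state matrix, yet their performance depends strongly on how it is initialized.
Expressivity cannot explain this, and the training problem is nonconvex.
This work determines the effect of initialization for one layer, with bounded parameters, fitted to a general target kernel by noisy gradient flow on a windowed squared error.
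The number of modes $N$ is proportional to the kernel length.
We prove that, up to an arbitrarily small error and a constant factor in time, the loss reached by time $t$ is the \emph{global} minimum over all models whose frequencies lie within $\sqrt t$ Fourier bins of the initial frequency grid.
The constants do not depend on $N$, and no overparameterization or realizability is assumed.
It follows that training comes within any fixed error of the unconstrained optimum in time $O(N^2)$, and that randomizing an initialization without changing its frequency distribution costs only a constant factor in time.
For targets that are diagonal SSMs with separated modes we obtain a dichotomy: training takes time $O(1)$ if the initial frequency density dominates that of the target, and $\Theta(N^2)$ otherwise.
\end{abstract}

\section{Introduction}

State space models are a standard building block for deep learning on long sequences.
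The S4 model \cite{s4} used a structured state matrix, and DSS \cite{dss} and S4D \cite{s4d} showed that a diagonal matrix can do nearly as well.
The convolution kernel of a diagonal SSM is a sum of damped sinusoids, or \textbf{modes}, whose frequencies, decay rates and weights are all trained.

However, training does not make the initial state matrix irrelevant.
Gu, Gupta, Goel and R\'e \cite{s4d} stress that diagonal SSMs are expressive without being easy to optimize, and they ask which diagonal initializations work.
Their ablations show two kinds of behavior.
Sampling the frequencies or decay rates at random, in place of using a formula, has a small effect.
Changing the overall distribution of the frequencies can have a large one.

To explain this, one needs to know where a nonconvex training process ends up.
General guarantees for noisy gradient descent take time exponential in the number of parameters \cite{rrt}.
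Mean-field guarantees let the number of modes grow while the target stays fixed \cite{cb,mmn}.
Neither describes a model that has too few modes to spare and must place them well.

In this work we analyze that regime for a single layer.
\begin{itemize}
\item We show that noisy gradient flow is a \textbf{global optimizer within a diffusive radius}. By time $t$ it matches the best model whose frequencies are within about $\sqrt t$ bins of the initial grid, and it does no better (Section~\ref{sec:training}).
\item We deduce which initializations are effective. Up to constant factors, only the frequency distribution affects the training time. A suitable distribution gives constant time, an unsuitable one can cost a factor $N^2$, and none costs more (Section~\ref{sec:init}).
\item We compare these conclusions with the ablations of \cite{s4d} (Section~\ref{sec:ablations}).
\end{itemize}
All proofs are in Appendix~\ref{sec:proofs}.

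\section{Background}

\paragraph{Diagonal State Spaces.}
The system $x'=\bm Ax+\bm Bu$, $y=\bm Cx$ acts on its input by convolution.
If $\bm A$ is diagonal with $N$ conjugate pairs of eigenvalues, the kernel sampled with step $\Delta$ is
\begin{equation}\label{eq:kernel}
\bm K_\ell=2\,\mathrm{Re}\sum_{n=1}^N\bm C_n\bm B_ne^{\ell\Delta\bm A_n},\qquad 0\le\ell<L.
\end{equation}
The zero-order hold kernel has the same form once its normalization is absorbed into $\bm B$.

\paragraph{S4D: Initializations of the State Matrix.}
S4D sets $\mathrm{Re}\,\bm A_n=-\frac12$.
The imaginary parts are equally spaced in S4D-Lin and follow an inverse law in S4D-Inv \cite{s4d}.
Later work examines how well such matrices approximate S4 \cite{ptd} and how to choose decay rates \cite{cao}.
The closest work in spirit is that of Yu et al.\ \cite{bias}.
They show that initialization gives an SSM a frequency bias, and argue from the locality of gradients and from experiments that ordinary training preserves it.
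Our theorem determines, for the dynamics below, how long such a bias lasts and what training achieves in the meantime.

\paragraph{Optimization of State Spaces.}
Hardt, Ma and Recht \cite{hmr} prove that gradient descent learns linear systems in companion form, under a condition that makes the loss weakly quasi-convex.
Learning the poles directly is nonconvex and ill-conditioned \cite{morgan}.
Even with the poles frozen, random frequencies make the square Vandermonde matrix behind \eqref{eq:kernel} superpolynomially ill-conditioned \cite{tw}.

\paragraph{Interacting Diffusions.}
We treat the modes as particles on the frequency axis.
Using free energy dissipation to establish local equilibrium goes back to Holley \cite{holley}.
Lemma~\ref{lem:mix} is a version of the one-block and two-block estimates of Guo, Papanicolaou and Varadhan \cite{gpv,varadhan}.
The randomly shifted partition is the device of Hochbaum and Maass \cite{hm}.
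The additional difficulties here are that the target is an arbitrary external field, that modes can accumulate without bound, and that the barriers between distant frequencies are unbounded.

\section{Training Diagonal State Spaces}\label{sec:training}

\subsection{Parameterization}

Write $\Delta\bm A_n=(-a_n+2\pi ix_n)/L$, so that $x_n$ is the frequency measured in Fourier bins.
For a fixed horizon $L\Delta$, the parameters $a_n$ and $x_n$ are fixed multiples of $\mathrm{Re}\,\bm A_n$ and $\mathrm{Im}\,\bm A_n$.
A mode is a point $z=(x,\bm C,\bm B,a)$ of $X\times Q$, where
\[
X=[0,L/2],\qquad Q=\{|\bm C|\le W\}\times\{|\bm B|\le W\}\times[a_0,a_1]\subset\mathbb C^2\times\mathbb R .
\]
Here $W>0$ and $0\le a_0<a_1$ are fixed.
We write $dz=dx\,dq$, where $dq$ is the uniform probability measure on $Q$.
The model is $\theta=(z_1,\dots,z_N)$.
Fix a constant $M\ge2$, and assume $L/M\le N\le ML/2$.

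\subsection{Loss}

Fix a smooth window $\omega:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$.
It may equal $1$ on all but an arbitrarily small fixed part of that interval.
For a real target kernel $\bm K^\star$, let
\[
H(\theta)=\frac1L\sum_{\ell=0}^{L-1}\omega(\ell/L)^2(\bm K_\ell-\bm K^\star_\ell)^2 .
\]
With weights of order one, $H$ is naturally of order $L$, so we report $H/L$.

Associate with a real kernel $\bm K$ the function $\xi\mapsto\sqrt2L^{-1}\sum_\ell\omega(\ell/L)\bm K_\ell e^{-2\pi i\xi\ell/L}$ on $X$.
Let $\psi(z)$ be this function for a single mode, and $y$ for the target.
By Parseval's identity,
\[
H(\theta)=\Big\|\sum_n\psi(z_n)-y\Big\|_{L^2(X)}^2 .
\]
For smooth $G$ supported in $[0,1]$, two summations by parts give
\begin{equation}\label{eq:parts}
\Big|\frac1L\sum_\ell G(\ell/L)e^{2\pi is\ell/L}\Big|\le c\,\|G\|_{C^2}\big(1+\mathrm{dist}(s,L\mathbb Z)\big)^{-2}.
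\end{equation}
Since $\mathrm{dist}(x\pm\xi,L\mathbb Z)\ge|x-\xi|$ for $x,\xi\in X$, the modes are localized:
\begin{equation}\label{eq:decay}
|\psi(z)(\xi)|+|\nabla_z\psi(z)(\xi)|\le c\,(1+|\xi-x|)^{-2}.
\end{equation}

Our only assumption on the target is
\begin{equation}\label{eq:target}
\int_X|y|^4\le ML ,
\end{equation}
which bounds its energy and keeps it from concentrating in very few bins.
For suitable $M$, this covers every diagonal SSM with parameters in $Q$ and boundedly many modes per bin, and every pure delay scaled to have energy $L$.

\subsection{Initialization and Dynamics}

An initialization is \textbf{admissible} if the modes are independent and their densities $\varphi_n$ with respect to $dz$ satisfy $\sum_n\varphi_n\le M$.
A \textbf{skeleton} for it is a deterministic list $\bar x_1,\dots,\bar x_N\in X$ such that
\[
\big|\#\{n:\bar x_n\in I\}-\E\,\#\{n:x_n(0)\in I\}\big|\le M\quad\text{for every interval }I .
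\]
The quantiles of the mean frequency distribution always form a skeleton.
A formula such as S4D-Lin becomes admissible, for suitable $M$, after any fixed amount of uniform jitter in its parameters.
The original frequencies are then a skeleton.

All parameters are trained by noisy gradient flow at inverse temperature $\beta$,
\begin{equation}\label{eq:sde}
d\theta_t=-\nabla H(\theta_t)\,dt+\sqrt{2/\beta}\,d\mathcal W_t ,
\end{equation}
where $\mathcal W$ is standard Brownian motion and $\theta_t$ is normally reflected at the boundary of $(X\times Q)^N$.
This is the continuous-time form of projected noisy gradient descent.

\subsection{Global Optimization within a Diffusive Radius}

We compare the expected training loss with a constrained global minimum:
\[
\cL(t)=\frac{\E H(\theta_t)}L,\qquad
\OPT(R)=\min\Big\{\frac{H(\theta)}L:\ |x_n-\bar x_n|\le R\text{ for all }n\Big\}.
\]
In $\OPT(R)$ the decay rates and weights range over all of $Q$.
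We call $W,a_0,a_1,\omega,M$ the \emph{model constants}.

\begin{theorem}\label{thm:main}
Fix the model constants.
For every $\varepsilon>0$ there is $\beta_0\ge1$, and for every $\beta\ge\beta_0$ there is $\Gamma$, with the following property.
For all $L\ge\Gamma$, every target satisfying \eqref{eq:target}, and every admissible initialization and skeleton,
\begin{enumerate}
\item[(i)] $\cL(t)\ge\OPT\big(\Gamma\sqrt{1+t}\big)-\varepsilon$ for all $t\ge0$;
\item[(ii)] $\big|\cL(t)-\OPT(\sqrt t)\big|\le\varepsilon$ for all $t\ge1$ outside a set $\mathcal E$ with $\int_{\mathcal E}dt/t\le\Gamma$.
\end{enumerate}
\end{theorem}

Every interval $[t,e^{\Gamma+1}t]$ contains times outside $\mathcal E$, so the theorem determines training times up to constant factors.
Define the time and the radius needed to reach loss $v$ by
\[
T(v)=\inf\{t\ge0:\cL(t)\le v\},\qquad R(v)=\inf\{R\ge0:\OPT(R)\le v\},
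\]
with $\inf\emptyset=\infty$.

\begin{corollary}\label{cor:time}
In the setting of Theorem~\ref{thm:main}, after enlarging $\Gamma$, for every $v$,
\[
\Gamma^{-1}R(v+\varepsilon)^2\ \le\ 1+T(v)\ \le\ \Gamma\big(1+R(v-\varepsilon)^2\big).
\]
\end{corollary}

\paragraph{Why training escapes local minima.}
A mode with a small readout $\bm C_n$ barely affects the loss, so it can cross any barrier on the frequency axis.
Where the residual has size $\lambda$, this requires $|\bm C_n|\lesssim1/\lambda$, which leaves a channel of cross-section $\lambda^{-2}$.
The resistance of the channel is $\int\lambda^2$, and the squared error controls exactly this integral.
As a result, a few short frequency blocks reach a joint equilibrium even when they are $\sqrt t$ apart.
If the blocks are chosen at random, together they hold about as many modes as a competing model places in them, so they fit the target about as well as it does.

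\paragraph{Scope.}
The theorem concerns one layer, continuous time, positive temperature and fixed accuracy.
The constant $\Gamma$ given by the proof is very large.
We make no claim about noiseless gradient flow.
We also use the window in an essential way: without it the tails in \eqref{eq:decay} are not integrable, and we do not know whether the theorem holds.

\section{Initialization of Trained State Matrices}\label{sec:init}

The initialization enters Theorem~\ref{thm:main} only through its skeleton and the constant $M$.
We draw three conclusions, the first two in the setting of Corollary~\ref{cor:time}.

\paragraph{Arbitrary Initializations.}
The constraint in $\OPT(R)$ is vacuous once $R\ge L/2$.

\begin{corollary}\label{cor:global}
From every admissible initialization, $T(\min_\theta H/L+\varepsilon)=O(N^2)$.
\end{corollary}

\paragraph{Randomized Initializations.}
Drawing the frequencies independently from their mean distribution preserves the skeleton.
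So does any change to the initial decay rates or weights.

\begin{corollary}\label{cor:random}
If two admissible initializations have a common skeleton, their training times satisfy $1+T'(v+2\varepsilon)\le2\Gamma^2(1+T(v))$ for every $v$ and every target satisfying \eqref{eq:target}.
\end{corollary}

\paragraph{Frequency Laws.}
Let $\rho:[0,\frac12]\to[0,M]$ be measurable.
A list of frequencies has \textbf{law} $\rho$ if its count in every interval $I\subset X$ is within $M$ of $\int_I\rho(x/L)\,dx$.
A \emph{teacher} is a target of the form \eqref{eq:kernel} with at most $N$ modes, all in $X\times Q$.

\begin{theorem}\label{thm:law}
Fix $\rho$ and $\rho^\star$, and let $L\to\infty$.
Suppose that the initialization is admissible with a skeleton of law $\rho$, and that the target is a teacher of law $\rho^\star$.
\begin{enumerate}
\item[(i)] If $\rho\ge\rho^\star$ almost everywhere, then $T(v)=O(1)$ for every $v>0$ and every fixed $\beta\ge\beta_0(v)$.
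\item[(ii)] Suppose that $\rho<\rho^\star$ on a set of positive measure.
Assume that $\omega=1$ on $[\frac14,\frac34]$, that the teacher's weights satisfy $|\bm B^\star_j\bm C^\star_j|\ge1/M$, and that its frequencies are at least $s_0$ apart, where $s_0$ depends only on the model constants.
Then $T(v)=\Theta(N^2)$ for every sufficiently small $v>0$ and every fixed $\beta\ge\beta_0(v)$.
\end{enumerate}
\end{theorem}

Part (i) includes a student with exactly as many modes as its teacher.
Part (ii) shows that Corollary~\ref{cor:global} is sharp.
It also shows that spare modes in one band do not make up for a shortage in another until time of order $N^2$.

\section{Comparison with the S4D Ablations}\label{sec:ablations}

We report no new experiments.
The ablations in \cite[Section 5.2]{s4d} use deep networks of moderate state size, so the comparison is qualitative.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
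\toprule
Ablation & Frequency law & Cost in training time & Effect reported in \cite{s4d}\\
\midrule
Random imaginary parts & unchanged & constant factor & minor\\
Random real parts & unchanged & constant factor & minor\\
Rescaled imaginary parts & changed & up to a factor $N^2$ & substantial\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:law} also gives a way to read the two S4D formulas.
Below the Nyquist frequency, the law of S4D-Lin is constant on a band, and that of S4D-Inv is proportional to $(1+u/u_0)^{-2}$ for a constant $u_0$.
Each acts as an upper envelope for the mode densities of the teachers that it can learn quickly.

\section{Conclusion}

For a diagonal SSM layer trained with noise, the nonconvexity of the loss costs only a constant factor in time at any fixed accuracy.
What grows with the model is the time needed to carry modes along the frequency axis.
An initialization is therefore effective when it supplies each band with enough modes for the target.
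Extending this description to deep networks and to the unwindowed loss remains open.

\begin{thebibliography}{99}\small
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{cao} Y. Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658, 2026.
\bibitem{cb} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.
\bibitem{s4} A. Gu, K. Goel, and C. R\'e. Efficiently modeling long sequences with structured state spaces. In \emph{ICLR}, 2022.
\bibitem{s4d} A. Gu, A. Gupta, K. Goel, and C. R\'e. On the parameterization and initialization of diagonal state space models. arXiv:2206.11893, 2022.
\bibitem{gpv} M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.}, 118, 1988.
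\bibitem{dss} A. Gupta. Diagonal state spaces are as effective as structured state spaces. arXiv:2203.14343, 2022.
\bibitem{hmr} M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. \emph{JMLR}, 19, 2018.
\bibitem{hm} D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM}, 32, 1985.
\bibitem{holley} R. Holley. Free energy in a Markovian model of a lattice spin system. \emph{Comm. Math. Phys.}, 23, 1971.
\bibitem{mmn} S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
\bibitem{morgan} A. Morgan, U. S. Khan, L. Liu, and L. Zheng. When learning hurts: Fixed-pole RNN for real-time online training. arXiv:2602.21454, 2026.
\bibitem{rrt} M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.
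\bibitem{tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9, 1979.
\bibitem{tw} G. H. Tucci and P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184, 2012.
\bibitem{varadhan} S. R. S. Varadhan. Scaling limits for interacting diffusions. \emph{Comm. Math. Phys.}, 135, 1991.
\bibitem{bias} A. Yu, D. Lyu, S. H. Lim, M. W. Mahoney, and N. B. Erichson. Tuning frequency bias of state space models. In \emph{ICLR}, 2025.
\bibitem{ptd} A. Yu, A. Nigmetov, D. Morozov, M. W. Mahoney, and N. B. Erichson. Robustifying state-space models for long sequences via approximate diagonalization. In \emph{ICLR}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $\beta\ge1$, $0<\varepsilon<1$, and $c$ is a constant that depends only on the model constants and may change from line to line.
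We use the real inner product $\langle f_1,f_2\rangle=\mathrm{Re}\int_Xf_1\overline{f_2}$.
A \emph{configuration} is a list of at most $N$ modes.
For a configuration and a set $U\subset X$, write
\[
\nu=\sum_n\delta_{x_n},\qquad f_U=\sum_{x_n\in U}\psi(z_n),\qquad f=f_X,\qquad r=f-y ,
\]
so that $H=\|r\|^2$.
The counting measure $\bar\nu$ of the skeleton satisfies $\bar\nu(I)\le M|I|+M$ for intervals $I$.
Note that $\psi(z)$ is real-linear in $\bm C$.
We use three elementary facts.
\begin{enumerate}
\item[(F1)] By \eqref{eq:target}, $\|\one_Uy\|^2\le(ML|U|)^{1/2}$. In particular $\|y\|^2\le cL$, and taking all $\bm C_n=0$ gives $\OPT(R)\le c$.
\item[(F2)] If $j$ modes have at most $M'$ frequencies in each unit interval, then $\|\sum_n|\psi(z_n)|\|^2\le cM'j$. Indeed, by \eqref{eq:decay} the sum is at most $cM'$ and has integral at most $cj$.
\item[(F3)] Suppose $k$ independent modes in $U\times Q$ have densities with sum at most $P$. After a uniformly random relabeling, their density with respect to the uniform probability measure on $(U\times Q)^k$ is at most $(P|U|)^k/k!$. This holds because the permanent of a nonnegative matrix is at most the product of its column sums.
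\end{enumerate}

\subsection{Free Energy}

Relabel the initial modes uniformly at random, which does not change $\cL$.
Let $\mu_t$ be the law of $\theta_t$, let $m$ be the uniform probability measure on $(X\times Q)^N$, and let $\pi$ be the probability measure proportional to $e^{-\beta H}m$.
Write $\Ent$ for relative entropy and set
\[
u_t=\sqrt{d\mu_t/d\pi},\qquad \mathcal I(t)=\int|\nabla u_t|^2\,d\pi,\qquad F(t)=\E H(\theta_t)+\beta^{-1}\Ent(\mu_t\,|\,m).
\]
The domain is compact and convex, so \eqref{eq:sde} is well posed \cite{tanaka}.
Its semigroup is symmetric in $L^2(\pi)$, with Dirichlet form $\beta^{-1}\int\nabla u\cdot\nabla v\,d\pi$ on the Sobolev space $H^1$.
We use the standard entropy dissipation formula for such a semigroup and a bounded initial density \cite[Chapter 5]{bgl}:
\begin{equation}\label{eq:dissipation}
F(t)+4\beta^{-2}\int_0^t\mathcal I(s)\,ds=F(0).
\end{equation}

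\begin{lemma}\label{lem:energy}
For all $t$ we have $\E H(\theta_t)\le cL$ and $\Ent(\mu_t\,|\,m)\le c\beta L$.
Moreover $\int_0^\infty\mathcal I\le c\beta^2L$, and every Lipschitz function $\Phi$ satisfies
$|\E\Phi(\theta_t)-\E\Phi(\theta_0)|\le c\,\mathrm{Lip}(\Phi)\sqrt{Lt}$.
\end{lemma}
\begin{proof}
By (F3), $d\mu_0/dm\le e^{ML}$.
At time $0$, admissibility and \eqref{eq:decay} give $|\E f(\xi)|\le c$, and independence gives $\E\|f-\E f\|^2\le cN$.
Thus $F(0)\le cL$, and \eqref{eq:dissipation} gives the first three claims.
For the last,
\[
\Big|\frac d{dt}\E\Phi(\theta_t)\Big|=\beta^{-1}\Big|\int\nabla\Phi\cdot\nabla(u_t^2)\,d\pi\Big|\le2\beta^{-1}\mathrm{Lip}(\Phi)\sqrt{\mathcal I(t)} .
\]
Integrate in time and apply Cauchy--Schwarz.
\end{proof}

Given $t\ge0$ and $0<\eta<1$, put $D_0=\eta^{-2}\sqrt{1+t}$.
Divide $X$ into $\max(1,\lfloor|X|/D_0\rfloor)$ equal intervals, called \emph{districts}.
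Their length $D$ satisfies $\min(D_0,L/2)\le D\le2D_0$.
For a model with $N$ modes, sum over districts $S$ to define
\[
\Psi(\theta)=\sum_S(\bar\nu(S)-\nu(S))_+=\sum_S(\nu(S)-\bar\nu(S))_+ .
\]

\begin{lemma}\label{lem:district}
$\E\Psi(\theta_t)\le c\eta L$.
\end{lemma}
\begin{proof}
With one district $\Psi=0$, so assume $D\ge D_0$.
Let $\chi_S(x)=\min(1,\mathrm{dist}(x,\mathbb R\setminus S)/(\eta D))$ and $\Phi=\sum_S(\bar\nu(S)-\int\chi_S\,d\nu)_+$.
Then $\Phi\ge\Psi$ and $\mathrm{Lip}(\Phi)\le\sqrt N/(\eta D)$.
At time $0$, the variable $\bar\nu(S)-\int\chi_S\,d\nu$ has mean at most $M+2M\eta D$ and variance at most $MD$.
By Lemma~\ref{lem:energy},
\[
\E\Phi(\theta_t)\le cL\Big(\eta+D^{-1/2}+\frac{\sqrt t}{\eta D}\Big)\le c\eta L.\qedhere
\]
\end{proof}

The next lemma will control the residual in regions where modes accumulate.

\begin{lemma}\label{lem:inward}
Let $s_n=\langle r,\psi(z_n)\rangle$. Under $\mu_t$, $\ \sum_n\E(s_n)_+^2\le c(L+\mathcal I(t))$.
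\end{lemma}
\begin{proof}
Fix $n$, write $s=s_n$, and regard $\bm C=\bm C_n$ as a vector in $\mathbb R^2$.
By linearity, $\bm C\cdot\nabla_{\bm C}H=2s$ and $\bm C\cdot\nabla_{\bm C}s=s+\|\psi(z_n)\|^2$.
Hence $\mathrm{div}_{\bm C}(s_+\bm C)\le3s_++c$.
The field $s_+u_t^2e^{-\beta H}\bm C$ points outward on the circle $|\bm C|=W$, so its divergence has nonnegative integral.
Expanding this divergence and applying Cauchy--Schwarz gives
\[
2\beta\,\E s_+^2\le3\,\E s_++c+2W(\E s_+^2)^{1/2}\Big(\int|\nabla_{z_n}u_t|^2d\pi\Big)^{1/2}.
\]
Therefore $\E s_+^2\le c(1+\int|\nabla_{z_n}u_t|^2d\pi)$. Sum over $n$.
\end{proof}

\subsection{Cutting the Frequency Axis}

Let $\kappa\ge1$, $1\le h\le L$ and $\tau\in[0,h)$.
The grid $\tau+h\mathbb Z$ divides $X$ into \emph{cells}.
The cells of full length $h$ are called \emph{blocks}.
A point $p\in X$ is \emph{sparse} for a configuration if
\begin{equation}\label{eq:sparse}
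\nu([p-s,p+s])+\int_{|\xi-p|\le s}|r|^2\le\kappa s\qquad\text{for all }s\ge1 .
\end{equation}
By the Hardy--Littlewood maximal inequality, the points that are not sparse have measure at most $c(N+H)/\kappa$.
So for uniform $\tau$,
\begin{equation}\label{eq:maximal}
\E_\tau\big[\text{total length of blocks with a non-sparse endpoint}\big]\le c(N+H)/\kappa .
\end{equation}
A block $b$ with a sparse endpoint satisfies $\nu(b)+\int_b|r|^2\le\kappa h$.

\begin{lemma}\label{lem:cut}
Let $\mathcal B$ be a family of blocks whose endpoints $p$ all satisfy $\nu([p-s,p+s])\le\kappa s$ for $s\ge1$.
Put $e_b=f_b-\one_bf$. Then $\big\|\sum_{b\in\mathcal B}|e_b|\big\|^2\le c\kappa^2L/h$.
\end{lemma}
\begin{proof}
Let $d$ be the distance from $\xi$ to the nearer endpoint of $b$.
Each mode that contributes to $e_b(\xi)$ is separated from $\xi$ by an endpoint $p$ of $b$.
By \eqref{eq:decay} and a dyadic decomposition,
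\[
|e_b(\xi)|\le c\sum_{p\in\partial b}\sum_n(1+d+|x_n-p|)^{-2}\le\frac{c\kappa}{1+d}.
\]
For $\xi\notin b$ we also have $|e_b(\xi)|\le c\kappa h(1+d)^{-2}$.
Use the first bound for the cell containing $\xi$ and its two neighbors, and the second for the others.
This gives $\sum_b|e_b(\xi)|\le c\kappa/(1+\mathrm{dist}(\xi,\tau+h\mathbb Z))$.
Square and integrate.
\end{proof}

\begin{lemma}\label{lem:prune}
There is $M'=M'(\varepsilon)\ge1$ such that, for $L\ge M'$, every configuration $\theta$ has a subconfiguration $\theta'$ with at most $M'$ frequencies in each unit interval and $\sqrt{H(\theta')}\le\sqrt{H(\theta)}+c\varepsilon\sqrt L$.
\end{lemma}
\begin{proof}
If $H(\theta)\ge\|y\|^2$, take $\theta'$ empty.
Otherwise $H(\theta)\le cL$.
Set $\kappa=\varepsilon^{-4}$, $h=\kappa^2/\varepsilon^2$ and $M'=2\kappa h$.
Let $U$ be the union of the blocks with two sparse endpoints.
By \eqref{eq:maximal}, for some $\tau$ we have $|X\setminus U|\le cL/\kappa+2h\le c\varepsilon^4L$.
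Keep only the modes in $U$.
The density bound holds because a unit interval meets at most two blocks.
The new residual is $\one_Ur-\one_{X\setminus U}y+\sum_{b\subset U}e_b$, so (F1) and Lemma~\ref{lem:cut} bound its norm.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $M'$ from Lemma~\ref{lem:prune}, and form districts with $\eta=\varepsilon^2/M'$.
Apply that lemma to $\theta_t$.
Then delete at most $\Psi(\theta_t)$ further modes, so that each district $S$ contains at most $\bar\nu(S)$ modes.
Match the remaining modes to distinct skeleton points in their districts.
Place a mode with $\bm C=0$ at each unmatched skeleton point.
The resulting model is feasible for $\OPT(D)$, so by (F2),
\[
\sqrt{L\,\OPT(D)}\le\sqrt{H(\theta_t)}+c\varepsilon\sqrt L+c\sqrt{M'\Psi(\theta_t)} .
\]
Taking expectations and using Lemma~\ref{lem:district} gives $\sqrt{\OPT(D)}\le\sqrt{\cL(t)}+c\varepsilon$.
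Since $\OPT\le c$, it follows that $\OPT(D)\le\cL(t)+c\varepsilon$.
Finally $D\le2\eta^{-2}\sqrt{1+t}$, and we rescale $\varepsilon$.
\end{proof}

\subsection{Equilibrium between Distant Blocks}

Let $S\subset X$ be an interval of length $D\ge1$, and let $U\subset S$ be a nonempty union of at most $g$ blocks.
The \emph{$U$-fiber} of $\theta$ consists of all models with the same label set $\Lambda=\{n:x_n\in U\}$ and the same modes $z_n$ for $n\notin\Lambda$.
It is a copy of $(U\times Q)^{|\Lambda|}$, and $r_0=r-f_U$ is constant on it.
Call the fiber \emph{tame}, with parameter $\kappa_1$, if $|\Lambda|\le\kappa_1$ and
\begin{equation}\label{eq:tame}
\int_{|\xi-p|\le s}|r_0|^2\le\kappa_1s\qquad\text{for all }s\ge1\text{ and all endpoints }p\text{ of blocks of }U .
\end{equation}
Set $\mathcal I_S(t)=\sum_n\int\one_{x_n\in S}|\nabla_{z_n}u_t|^2d\pi$.
Below, $c_*$ denotes a constant that may also depend on $\beta,g,h,\kappa_1$, but not on $D$, $L$ or $t$.

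\begin{lemma}\label{lem:mix}
Let $\mathcal A$ be an event contained in the union of the tame $U$-fibers.
If its conditional $\pi$-probability on each fiber is at most $p_0$, then $\mu_t(\mathcal A)\le2p_0+c_*D\,\mathcal I_S(t)$.
\end{lemma}
\begin{proof}
\emph{Step 1: one mode.}
Fix a tame fiber, an index $n\in\Lambda$, and the other modes of $\Lambda$ in $U\times Q$.
Let $r_1$ be the residual with mode $n$ removed.
Since $\|r_1-r_0\|\le c\kappa_1$, the function $r_1$ satisfies \eqref{eq:tame} with constant $c_*$.
If mode $n$ is placed at any $z\in S\times Q$, then
\[
H=\|r_1\|^2+V(z),\qquad V(z)=2\langle r_1,\psi(z)\rangle+\|\psi(z)\|^2 .
\]
We claim that every $u\in H^1(S\times Q)$ satisfies
\begin{equation}\label{eq:one}
\min_{\bar u\in\mathbb R}\int_{U\times Q}|u-\bar u|^2dz\le c_*D\,\mathcal D(u),\qquad \mathcal D(u):=\int_{S\times Q}|\nabla u|^2e^{-\beta V}dz .
\end{equation}
By density we may assume that $u$ is smooth. Define
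\[
\lambda(x)=1+\int_X|r_1(\xi)|(1+|\xi-x|)^{-2}d\xi .
\]
Then $|\lambda'|\le2\lambda$.
By \eqref{eq:decay} and linearity in $\bm C$, we have $|V(z)|\le c|\bm C|\lambda(x)$.
By Cauchy--Schwarz, $\lambda(x)^2\le2+c\int|r_1|^2(1+|\xi-x|)^{-2}d\xi$.
So \eqref{eq:tame} gives $\lambda\le c_*$ on $U$.

Now fix an endpoint $p$ of a block of $U$.
The integral $\int_S(1+|\xi-x|)^{-2}dx$ is always at most $2$, and is at most $4D|\xi-p|^{-2}$ when $|\xi-p|\ge2D$.
So \eqref{eq:tame} also gives
\begin{equation}\label{eq:resistance}
\int_S\lambda^2\le c_*D .
\end{equation}

Average $u$ over the channel $|\bm C|\le W/\lambda(x)$, on which $|V|\le c$:
\[
w(x)=\int_Qu\big(x,\bm C/\lambda(x),\bm B,a\big)\,dq=\lambda(x)^2\int_{|\bm C|\le W/\lambda(x)}u(x,q)\,dq .
\]
Differentiate the first expression, using $|(1/\lambda)'|\le2$.
Cauchy--Schwarz and the same change of variables give
\[
|w'(x)|^2\le c\lambda(x)^2\int_{|\bm C|\le W/\lambda(x)}|\nabla u|^2dq\le c_*\lambda(x)^2\int_Q|\nabla u|^2e^{-\beta V}dq .
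\]
With \eqref{eq:resistance} and Cauchy--Schwarz, this yields $|w(x)-w(x')|^2\le c_*D\,\mathcal D(u)$ for all $x,x'\in S$.

For a block $b\subset U$, let $\bar u_b$ be the mean of $u$ on $b\times Q$.
This set is convex and $|V|\le c_*$ on it.
The Poincar\'e inequality therefore gives $\int_{b\times Q}|u-\bar u_b|^2\le c_*\mathcal D(u)$.
The mean of $w$ over $b$ is an average of $u$ over $b\times Q$ with density at most $c_*$.
So it differs from $\bar u_b$ by at most $c_*\mathcal D(u)^{1/2}$.
Hence $|\bar u_b-\bar u_{b'}|^2\le c_*D\,\mathcal D(u)$ for all blocks $b,b'\subset U$, which proves \eqref{eq:one}.

\emph{Step 2: all modes.}
On a tame fiber, both $H$ and each $\|r_1\|^2$ are within $c_*$ of $\|r_0\|^2$.
Under a product measure, the variance is at most the sum of the expected one-coordinate variances (the Efron--Stein inequality).
Apply this to the uniform measure on the fiber, and use \eqref{eq:one} in each coordinate.
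For almost every tame fiber we obtain
\[
\min_{\bar u}\int_{(U\times Q)^\Lambda}|u_t-\bar u|^2e^{-\beta H}\le c_*D\sum_{n\in\Lambda}\int_{(U\times Q)^{\Lambda\setminus\{n\}}}\int_{S\times Q}|\nabla_{z_n}u_t|^2e^{-\beta H}.
\]
The minimizer is the conditional mean $\bar u=\E_\pi[u_t\mid\text{fiber}]$.
Integrate over the modes outside $\Lambda$ and sum over $\Lambda$.
For fixed $n$, different sets $\Lambda\ni n$ correspond to disjoint regions for the other $N-1$ modes.
Therefore
\[
\int_{\text{tame fibers}}|u_t-\bar u|^2d\pi\le c_*D\,\mathcal I_S(t).
\]
Finally, $\mu_t(\mathcal A)\le2\int_{\mathcal A}\bar u^2d\pi+2\int_{\mathcal A}|u_t-\bar u|^2d\pi$, and $\int_{\mathcal A}\bar u^2d\pi\le p_0\int\bar u^2d\pi\le p_0$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 0: constants.}
Take $M'$ from Lemma~\ref{lem:prune} and set
\[
\delta=\varepsilon/M',\qquad\eta=\varepsilon^4/M',\qquad\beta_0=(M'+\log(1/\delta))/\varepsilon .
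\]
Given $\beta\ge\beta_0$, set
\[
\gamma=\beta/\eta,\qquad\alpha=Me^\gamma,\qquad\kappa=3M'+\alpha/\eta,\qquad g=\lceil(\kappa/\eta)^2\rceil .
\]
Choose $h\ge\kappa^2/\varepsilon^2$ with $\kappa2^{g+1}e^{-\sqrt h}\le\varepsilon$.
From now on $c_*$ may depend on all of these constants.

Form the districts for $t$ and $\eta$.
There is a constant $t_0\ge1$ such that $D\ge\kappa gh$ whenever $t,L\ge t_0$.
Assume this, and assume $\mathcal I(t)\le L$.
We will prove
\begin{equation}\label{eq:goal}
\cL(t)\le\OPT(\sqrt t)+c\varepsilon+c_*\,t\,\mathcal I(t)/L .
\end{equation}

Apply Lemma~\ref{lem:prune} to a minimizer for $\OPT(\sqrt t)$.
Call the result the \emph{reference} $\theta'$, and mark its associated quantities with primes.
Then $\|r'\|^2\le L(\OPT(\sqrt t)+c\varepsilon)\le cL$.
Since $\kappa\ge3M'$, Lemma~\ref{lem:cut} applies to $\theta'$ with any family of blocks.

\emph{Step 1: random groups.}
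Draw $\theta$ from $\mu_t$, and draw $\tau$ uniformly and independently.
From the blocks contained in each district, keep the largest possible multiple of $g$, starting from the left.
Split these kept blocks uniformly at random into \emph{groups} of $g$, independently of $\theta$.
Expectations now include all of these choices.

A block is \emph{good} if it is kept and both its endpoints are sparse for $\theta$.
Let $\Good$ be the union of the good blocks, and let $\Bad=X\setminus\Good$.
The kept blocks miss a length of at most $(g+2)h$ in each district.
So \eqref{eq:maximal} and Lemma~\ref{lem:energy} give $\E|\Bad|\le cL/\kappa$.

To count the modes in $\Bad$, fix $\tau$ and let $Y=\max_U(\nu(U)-\alpha|U|)$, where $U$ ranges over the at most $2^L$ unions of cells.
Under $m$ the count $\nu(U)$ is binomial with mean at most $M|U|$.
Hence $\E_me^{\gamma\nu(U)}\le e^{\alpha|U|}$ and $\E_me^{\gamma Y}\le2^L$.
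The entropy inequality gives $\gamma\,\E_{\mu_t}Y\le\Ent(\mu_t\,|\,m)+L\le c\beta L$.
Since $\nu(\Bad)\le\alpha|\Bad|+Y$, we conclude that
\begin{equation}\label{eq:badsize}
\E|\Bad|+\E\nu(\Bad)\le c\eta L .
\end{equation}

\emph{Step 2: the residual on $\Bad$.}
We have $\one_{\Bad}f=f_{\Bad}+\sum_{b\text{ good}}e_b$, and so
\[
\int_{\Bad}|r|^2=\sum_{x_n\in\Bad}s_n+\Big\langle r,\sum_{b\text{ good}}e_b-\one_{\Bad}y\Big\rangle .
\]
By Cauchy--Schwarz, Lemma~\ref{lem:inward} and \eqref{eq:badsize}, the first sum has expectation at most $c\sqrt\eta L$.
By Lemmas~\ref{lem:energy} and~\ref{lem:cut}, (F1) and \eqref{eq:badsize}, the inner product has expectation at most $c(\kappa/\sqrt h+\eta^{1/4})L$.
Thus
\begin{equation}\label{eq:bad}
\E\int_{\Bad}|r|^2\le c\varepsilon L .
\end{equation}

\emph{Step 3: the groups contain enough modes.}
Let $U_G$ be the union of the good blocks of a group $G$.
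We claim that
\begin{equation}\label{eq:shortage}
\E\sum_G\big(\nu'(U_G)-\nu(U_G)\big)_+\le c\eta L .
\end{equation}
Condition on $\theta$ and $\tau$.
For a kept block put $n_b=\nu'(b)-\nu(b)\one_{b\text{ good}}$, so that $|n_b|\le\kappa h$.
The term of $G$ in \eqref{eq:shortage} is at most $(\sum_{b\in G}n_b)_+$.
Each group is a sample without replacement from its district, so $\sum_{b\in G}n_b$ has standard deviation at most $\kappa h\sqrt g$.
Within a district $S$ these sums have equal means, which add up to at most $\nu'(S)-\nu(S)+\nu(S\cap\Bad)$.
There are at most $L/(gh)$ groups.
Hence the left side of \eqref{eq:shortage} is at most
\[
\E\sum_S(\nu'(S)-\nu(S))_++\E\nu(\Bad)+\kappa L/\sqrt g .
\]
The last two terms are at most $c\eta L$.
The first vanishes if there is only one district.
Otherwise, the constraint on the reference gives $\nu'(S)\le\bar\nu(S)+c\sqrt t$.
The first term is then at most $\E\Psi+cL\sqrt t/D_0$, which is at most $c\eta L$ by Lemma~\ref{lem:district}.

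\emph{Step 4: a comparison measure on each fiber.}
Let $U$ be any nonempty union of blocks from one group.
Consider a $U$-fiber with $k$ modes in $U$, and let $m_U$ be the uniform probability measure on it.
Define a probability measure $P_U$ on the fiber as follows.
\begin{itemize}
\item By a fixed rule, select $\min(k,\nu'(U))$ of the reference modes in $U$. Call the other reference modes in $U$ \emph{dropped}.
\item For each selected mode $z'$, fix a unit interval $I$ inside its block that contains its frequency. Draw a mode uniformly from $(1-\delta)z'+\delta(I\times Q)$.
\item Draw any remaining modes uniformly from the part of $U\times Q$ where $|\bm C|\le\delta W$. Call them \emph{spare}.
\end{itemize}
The draws are independent and are then relabeled at random.
A mode has six real coordinates, so the densities sum to at most $\delta^{-6}(2M'+k/|U|)$.
By (F3) and the inequality $x^k/k!\le e^x$,
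\begin{equation}\label{eq:entropy}
\Ent(P_U\,|\,m_U)\le6k\log(1/\delta)+k+2M'|U| .
\end{equation}

Put $F_U=\int H\,dP_U+\beta^{-1}\Ent(P_U\,|\,m_U)$, which is a function of the fiber.
Jensen's inequality gives $\int e^{-\beta H}dm_U\ge e^{-\beta F_U}$.
Therefore
\begin{equation}\label{eq:gibbs}
\pi\big(H>F_U+\sqrt h\ \big|\ \text{fiber}\big)\le e^{-\sqrt h}.
\end{equation}

If all blocks of $U$ are good for $\theta$, then $k\le\kappa gh$ and $\|f_U\|\le c\kappa gh$.
By \eqref{eq:sparse}, the $U$-fiber of $\theta$ is then tame with parameter $\kappa_1=c(\kappa gh)^2$. Fix this $\kappa_1$.

Call a group \emph{unsettled} if, for some nonempty union $U$ of its blocks, the $U$-fiber of $\theta$ is tame and $H(\theta)>F_U+\sqrt h$.
Condition on $\tau$ and the groups, and apply Lemma~\ref{lem:mix} and \eqref{eq:gibbs} to each such $U$.
A group has fewer than $2^g$ such unions, a district has at most $D$ groups, and $\sum_S\mathcal I_S=\mathcal I$.
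So the expected number of unsettled groups is at most
\[
\frac L{gh}\,2^{g+1}e^{-\sqrt h}+c_*D^2\mathcal I(t).
\]
Every group satisfies $\int_{U_G}|r|^2\le\kappa gh$, and $D^2\le c_*t$. Hence
\begin{equation}\label{eq:unsettled}
\E\sum_{G\text{ unsettled}}\int_{U_G}|r|^2\le\varepsilon L+c_*\,t\,\mathcal I(t).
\end{equation}

\emph{Step 5: the settled groups.}
Let $G$ be a settled group with $U=U_G$ nonempty.
The $U$-fiber of $\theta$ is tame, so $H(\theta)\le F_U+\sqrt h$.
Draw a model from $P_U$ and leave out its spare modes.
Its residual is $\one_{X\setminus U}r+\one_Ur'+e$, where by \eqref{eq:decay}
\[
|e(\xi)|\le E_G(\xi):=\sum_{b\subset U}\big(|e_b|+|e'_b|\big)(\xi)+\sum_{z'\text{ dropped}}|\psi(z')(\xi)|+c\delta\sum_{x'_n\in U}(1+|\xi-x'_n|)^{-2}.
\]
The contributions of the spare modes are independent and have mean zero, since $\psi$ is linear in $\bm C$.
They add at most $c\delta^2\nu(U)$ to the expected loss. Thus
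\[
\int H\,dP_U\le H(\theta)-\int_U|r|^2+\int_U|r'|^2+\int_X\big(2(|r|+|r'|)E_G+E_G^2\big)+c\delta^2\nu(U).
\]
Insert this into $H(\theta)\le F_U+\sqrt h$, cancel $H(\theta)$, and sum over the settled groups.
By \eqref{eq:entropy} and the choice of $\beta_0$, the entropy terms total at most $c\varepsilon L$.
The terms $\sqrt h$ and $c\delta^2\nu(U)$ also total at most $c\varepsilon L$.
Writing $E=\sum_GE_G$, we get
\[
\sum_{G\text{ settled}}\int_{U_G}|r|^2\le\|r'\|^2+2(\|r\|+\|r'\|)\|E\|+\|E\|^2+c\varepsilon L .
\]
Lemma~\ref{lem:cut}, (F2) and \eqref{eq:shortage} give
\[
\E\|E\|^2\le c\big(\kappa^2/h+M'\eta+\delta^2M'^2\big)L\le c\varepsilon^2L .
\]
Since $\E\|r\|^2\le cL$, the settled groups contribute at most $\|r'\|^2+c\varepsilon L$ in expectation.
Adding \eqref{eq:bad} and \eqref{eq:unsettled} proves \eqref{eq:goal}.

\emph{Step 6: the exceptional times.}
We may assume $c_*\ge1$ in \eqref{eq:goal}.
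Let $\mathcal E_1$ be the set of $t\ge1$ with $t<t_0$ or $t\,\mathcal I(t)>\varepsilon L/c_*$.
By Lemma~\ref{lem:energy},
\[
\int_{\mathcal E_1}\frac{dt}t\le\log t_0+\frac{c_*}{\varepsilon L}\int_0^\infty\mathcal I\le\log t_0+\frac{c\,c_*\beta^2}\varepsilon .
\]
For $t\ge1$ outside $\mathcal E_1$ we have $\mathcal I(t)\le L$, and \eqref{eq:goal} gives $\cL(t)\le\OPT(\sqrt t)+c\varepsilon$.

For the other direction, part (i) gives $\cL(t)\ge\OPT(\Gamma_1\sqrt t)-\varepsilon$ for $t\ge1$ and a constant $\Gamma_1\ge1$.
Since $\OPT$ is nonincreasing and bounded,
\[
\int_1^\infty\big(\OPT(\sqrt t)-\OPT(\Gamma_1\sqrt t)\big)\frac{dt}t\le c\log\Gamma_1 .
\]
So the set $\mathcal E_2$ on which this difference exceeds $\varepsilon$ satisfies $\int_{\mathcal E_2}dt/t\le c\varepsilon^{-1}\log\Gamma_1$.
Take $\mathcal E=\mathcal E_1\cup\mathcal E_2$ and rescale $\varepsilon$.
\end{proof}

\subsection{Consequences for Initialization}

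\begin{proof}[Proof of Corollaries~\ref{cor:time}--\ref{cor:random}]
If $\cL(t)\le v$, then Theorem~\ref{thm:main}(i) gives $R(v+\varepsilon)\le\Gamma\sqrt{1+t}$.
Conversely, suppose $t_1=1+R(v-\varepsilon)^2$ is finite.
Some $t\in[t_1,e^{\Gamma+1}t_1]$ lies outside $\mathcal E$, and there $\cL(t)\le\OPT(\sqrt t)+\varepsilon\le v$.
This proves Corollary~\ref{cor:time}.
Corollary~\ref{cor:global} follows from $R(\min H/L)\le L/2\le MN/2$.
For Corollary~\ref{cor:random}, the two initializations have the same function $R$, so
\[
1+T'(v+2\varepsilon)\le\Gamma\big(1+R(v+\varepsilon)^2\big)\le2\Gamma^2(1+T(v)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The teacher has at most $2M$ modes in each unit interval.
By \eqref{eq:decay} we have $|y|\le c$, so Corollary~\ref{cor:time} applies with a larger value of $M$.

(i) For fixed $R\ge1$ and large $L$, divide $X$ into intervals with lengths in $[R/2,R]$.
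In each interval the teacher's count exceeds the skeleton's by at most $2M$.
Delete the excess teacher modes and match the others to skeleton points in the same interval.
Give the unmatched skeleton points $\bm C=0$.
By (F2), $\OPT(R)\le c/R$.
Corollary~\ref{cor:time} with $\varepsilon=v/2$ gives $T(v)=O(1)$.

(ii) Since $\min H=0$, the upper bound is Corollary~\ref{cor:global}.
For the lower bound, by Corollary~\ref{cor:time} it suffices to find $\delta,v_0>0$ with $\OPT(\delta L)>v_0$ for all large $L$.

Write $I^\delta$ for the $\delta$-neighborhood of an interval $I$.
By the Lebesgue differentiation theorem there are $I$ and $\delta>0$ with $I^{2\delta}\subset(0,\frac12)$ and $\int_I\rho^\star>\int_{I^{2\delta}}\rho$.
Let $x^\star_1,\dots,x^\star_k$ be the teacher frequencies in $LI$.
A model that is feasible for $\OPT(\delta L)$ has $k'$ frequencies in $LI^\delta$, where $k-k'\ge c_1L$ for some fixed $c_1>0$ and all large $L$.

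Fix a smooth nonzero function $\chi\ge0$ supported in $[\frac18,\frac38]$.
Let $\mathsf G$ be the matrix with entries
\[
\mathsf G_{j\ell}=L^{-1/2}\chi(\ell/L)e^{-2\pi ix^\star_j\ell/L},\qquad 1\le j\le k,\quad L/8\le\ell\le3L/8 .
\]
By \eqref{eq:parts}, the absolute row sums of $\mathsf G\mathsf G^*$ are bounded, so $\|\mathsf G\|\le c$.
For a sequence $\bm K$, define the compressed Hankel matrix
\[
\mathsf M(\bm K)=\mathsf G\,\big(\bm K_{\ell+\ell'}/L\big)_{\ell,\ell'}\,\mathsf G^{\top}.
\]
Only lags in $[L/4,3L/4]$ occur, and $\omega(\ell/L)=1$ at these lags. Hence
\begin{equation}\label{eq:hankel}
\|\mathsf M(\bm K)-\mathsf M(\bm K^\star)\|_F^2\le cH .
\end{equation}

The exponential $e^{(-a+2\pi ix)\ell/L}$ is mapped by $\mathsf M$ to a rank-one matrix $\mathsf v\mathsf v^\top$, where
\[
\mathsf v_j=\frac1L\sum_\ell\chi(\ell/L)e^{(-a+2\pi i(x-x_j^\star))\ell/L}.
\]
By \eqref{eq:parts}, $|\mathsf v_j|\le c(1+\mathrm{dist}(x-x^\star_j,L\mathbb Z))^{-2}$.
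Also $\mathsf v_j\ge1/c$ when $x=x^\star_j$.

Each mode consists of an exponential with frequency $x\in X$ and its conjugate.
All conjugates, and all student modes outside $LI^\delta$, are at distance at least $\delta L$ from $LI$ modulo $L$.
Their total contribution has Frobenius norm at most $cNk(\delta L)^{-4}=o(1)$.
So $\mathsf M(\bm K)$ is within $o(1)$ of a matrix of rank at most $k'$.

In $\mathsf M(\bm K^\star)$, teacher mode $j$ contributes a term of modulus at least $1/c$ to entry $(j,j)$.
By the separation assumption, all other terms have absolute row and column sums at most $cs_0^{-2}+o(1)$.
For $s_0$ large enough, all $k$ singular values of $\mathsf M(\bm K^\star)$ are therefore at least $1/c$.
The Eckart--Young theorem and \eqref{eq:hankel} now give $\sqrt H\ge\sqrt{k-k'}/c-o(1)$.
Thus $\OPT(\delta L)$ is bounded below by a positive constant.
\end{proof}

\end{document}
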